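\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Meq}{\mathsf{M}^{\mathrm{eq}}}

\title{The Dimension of Parameter Flows in Hierarchical Maximum Entropy with Pair-Sum Coarse-Graining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical maximum entropy distributions are computed by alternately coarse-graining a density and raising it to a power. For some losses, this recursion reduces to a flow of a few parameters. We determine when this happens for real variables, losses $\sum_j\alpha_j\ell(x_j)$, and coarse-graining by sums of adjacent pairs, assuming that the Legendre transform of $\ell$ is finite on an open interval. We count the real parameters, continuous in the couplings and temperatures, that are needed to describe one site at level $i$ exactly. With equal couplings, the count is at most two when $e^{-\ell}$ has Gaussian or gamma form, and it tends to infinity for every other such measurable $\ell$. The proof rests on a congruence modulo primes for the coefficients of the entropic Edgeworth expansion. With arbitrary couplings, we prove a trichotomy for $\ell$ that is nonconstant on its domain and either closed convex or continuous with asymptotic slopes. The count is $1$ for quadratic and logarithmic losses, exactly $i$ for exponential losses, and between $2^{i-1}$ and $2^{i-1}+i-1$ for all others.
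\end{abstract}

\section{Introduction}
\subsection{Background}

Maximizing entropy under a constraint on the mean loss gives a Gibbs distribution \cite{jaynes}. Asadi and Abbe \cite{AA} and Asadi \cite{A25} studied the version of this problem in which the objective is a weighted sum of the entropies of successive coarse-grainings. Its solution is produced by a renormalization procedure: at each level, the current density is pushed forward and then raised to a power. In general, each step operates on an entire function.

In \cite[Section 5]{A25}, this procedure is reduced to a \emph{parameter flow}, a recursion on a few numbers, for modular quadratic losses, logarithmic losses, and the Ising chain. Finding further invariances of this kind is proposed there as a direction for research. Scalar-parameter descriptions along a hierarchy also enter the later sample-complexity criterion of \cite{A26}. These works give examples of flows or assume low-dimensional models. To our knowledge, no lower bound on the size of a parameter flow for this procedure has been proved.

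We study the question for the hierarchy of pair sums used in \cite[Section 5.2]{A25}. In terms of partial sums, this is also the decimation of a chain of real spins whose interactions depend on neighboring differences. We allow nonlinear parameterizations that change from level to level. It is therefore not enough to show that the renormalized loss leaves some given family.

Several earlier results are related. Families closed under convolution were studied by Teicher \cite{teicher}. Daniels \cite{daniels80} and Bl\ae sild and Jensen \cite{BJ} characterized the normal, gamma, and inverse Gaussian laws by the exactness of the renormalized saddlepoint approximation. There, the hypothesis directly constrains the first correction term. Our hypothesis gives only linear relations of unknown length among infinitely many correction terms, and the main difficulty is to recover a constraint of low order. In physics, the proliferation of couplings under renormalization is familiar. Van Enter, Fern\'andez, and Sokal \cite{EFS} showed that a renormalized Hamiltonian can fail to exist, and Tu and Sanz \cite{TS} classified certain exactly renormalizable quantum chains. In our setting the renormalized loss always exists, and we ask how many numbers it takes to specify it.

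\subsection{Contributions of the Paper}

Consider the loss $\sum_j\alpha_j\ell(x_j)$, where the Legendre transform of $\ell$ is finite on an open interval. Let $\M_i(\ell)$ be the least number of continuous functions of the couplings and temperatures that determine the weight function of one site at level $i$. Let $\Meq_i(\ell)$ be the same number when all couplings are equal. Recording all the inputs gives $\Meq_i\le i$ and $\M_i\le2^{i-1}+i-1$. We prove the following.
\begin{enumerate}
\item If $e^{-\ell}$ has Gaussian or gamma form, then $\Meq_i\le2$. In every other case $\Meq_i\to\infty$ (Theorem \ref{thm:equal}). No smoothness or convexity is assumed. Thus, within this class, the known quadratic and logarithmic invariances, with linear terms allowed, are the only ones of bounded size.
\item For exponential losses, and for polynomial losses of even degree at least four, $\Meq_i=i$ (Theorem \ref{thm:exact}).
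\item Suppose that $\ell$ is nonconstant on its domain and is either closed convex or continuous with asymptotic slopes. Then $\M_i=1$ for quadratic and logarithmic losses, $\M_i=i$ for exponential losses, and $\M_i\ge2^{i-1}$ for all others (Theorem \ref{thm:tri}). The exponential case is an invariance not contained in \cite{A25}. In the last case, for almost every fixed choice of temperatures, the $2^{i-1}$ couplings of a block cannot be compressed at all.
\end{enumerate}

\subsection{Organization of the Paper}

Section \ref{sec:prelim} collects the published results that we use. Section \ref{sec:dim} defines the dimension of a flow and bounds it below by a linear rank. Sections \ref{sec:equal} and \ref{sec:arb} treat equal and arbitrary couplings, respectively. Section \ref{sec:conc} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

A function $\Phi$ on a product set $B\times Y$ has \emph{rank} at most $r$ if the functions $\Phi(\beta,\cdot)$ span a space of dimension at most $r$. Equivalently, all determinants $\det(\Phi(\beta_k,y_l))_{0\le k,l\le r}$ vanish. This property is preserved by pointwise limits.

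An \emph{exponential polynomial} is a finite sum $\sum_kP_k(u)e^{\zeta_ku}$ with polynomials $P_k$ and complex exponents $\zeta_k$. If it is nonzero, it is not $o(e^{au})$ as $u\to+\infty$, where $a$ is the largest real part of its exponents. The same holds as $u\to-\infty$ with the smallest real part.

\begin{lemma}[Levi-Civita; see \cite{AK}]\label{lem:LC}
If $\phi$ is continuous on $\R$ and $\phi(u-v)$ has finite rank, then $\phi$ is an exponential polynomial.
\end{lemma}

For analytic $\phi$ on an interval, finite rank on a small rectangle suffices, since differentiation in $v$ gives a linear differential equation with constant coefficients.

We also use two classical theorems on Laplace transforms of positive measures. By Landau's theorem \cite[Chapter II]{widder}, such a transform is singular at each finite endpoint of its interval of convergence. By Marcinkiewicz's theorem \cite{marc}, an entire characteristic function of finite order greater than $2$ cannot have zeros whose exponent of convergence is smaller than its order.

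Let $\rho_3,\rho_4,\dots$ be indeterminates, and put $a_j:=\rho_j/j!$. Give $\rho_j$ and $a_j$ the \emph{weight} $j-2$, and give all other variables weight zero. Formal series are handled one weight at a time. With $\varphi$ the standard normal density, define the Edgeworth series
\[
G:=\varphi^{-1}\exp\Bigl(\sum_{j\ge3}a_j(-\partial_x)^j\Bigr)\varphi ,
\]
and let $c_m\in\Q[\rho_3,\rho_4,\dots]$ be the part of weight $2m$ of $\int\varphi\,G\log G\dd x$.

\begin{theorem}[Bobkov, Chistyakov, and G\"otze {\cite[Theorem 1.1]{BCG}}]\label{thm:BCG}
Let $X$ have a bounded density, finite moments of all orders, and standardized cumulants $\rho=(\rho_j)_{j\ge3}$. Let $\Delta_n$ be the relative entropy of a sum of $n$ independent copies of $X$ with respect to the normal law of the same mean and variance. Then, for every $M$,
\[
\Delta_n=\sum_{m=1}^Mc_m(\rho)\,n^{-m}+o(n^{-M}).
\]
\end{theorem}

Our definition of $c_m$ becomes formula (1.4) of \cite{BCG} on expanding $G\log G$ in powers of $G-1$.

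\section{The Dimension of a Parameter Flow}\label{sec:dim}

\begin{definition}
Let $\ell:\R\to(-\infty,\infty]$ be a Borel function that is finite on a set of positive measure. Put $\ell^*(y):=\sup_x(xy-\ell(x))$, and let $J$ be the interior of $\{\ell^*<\infty\}$. We call $\ell$ \emph{admissible} if $J\neq\emptyset$.
\end{definition}

All losses below are admissible. Let $X=X^{(1)}$ take values in $\R^N$, where $N=2^d$, and obtain $X^{(i+1)}$ by adding the coordinates of $X^{(i)}$ in adjacent pairs. Consider
\[
L(x)=\sum_j\alpha_j\ell(x_j)-y\sum_jx_j,\qquad \alpha_j>0,\quad y\in\bigcap_j\alpha_jJ .
\]
The linear term serves only to make the densities integrable. Given positive $\sigma_1,\dots,\sigma_d$ and $\lambda$, define the temperatures $t_i:=(\sigma_1+\dots+\sigma_i)/\lambda$. Algorithm 1 of \cite{A25} builds the maximizer of $\sum_i\sigma_iH(X^{(i)})-\lambda\E[L(X)]$ from one density at each level. Here these densities are $p^{(i)}(x)\propto\prod_bf_{i,b}(x_b)e^{yx_b/t_i}$, where
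\begin{equation}\label{eq:rec}
f_{1,j}=e^{-\alpha_j\ell/t_1},\qquad f_{i+1,b}=(f_{i,2b-1}*f_{i,2b})^{\theta_i},\qquad\theta_i:=t_i/t_{i+1}.
\end{equation}
The same recursion applies on a hyperplane $\sum_jx_j=\text{const}$, which includes the simplex of \cite[Section 5.2]{A25}.

The weight function $f_i:=f_{i,1}$ depends on $2^{i-1}$ couplings and $i$ temperatures. Let $\Omega_i$ be the set of these inputs $(\alpha,t)$, subject to $\bigcap_j\alpha_jJ\ne\emptyset$ and $0<t_1<\dots<t_i$.

\begin{definition}
A \emph{parameterization} on $\Omega\subseteq\Omega_i$ is a continuous map $\pi:\Omega\to\R^m$ such that inputs with the same image give proportional functions $f_i$. The least possible $m$ is denoted by $\M_i(\ell)$ when $\Omega=\Omega_i$, and by $\Meq_i(\ell)$ when $\Omega$ consists of the inputs with equal couplings.
\end{definition}

Every parameter flow with continuous initialization and update rules gives a parameterization. Nothing is assumed about how $f_i$ is recovered from its parameters. The ratios $\alpha_j/t_1$ and $\theta_k$ determine $f_i$, so
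\begin{equation}\label{eq:trivial}
\Meq_i\le i,\qquad \Meq_i\le\M_i\le2^{i-1}+i-1 .
\end{equation}

Our lower bounds use the transform
\[
\Lambda_{i,b}(y):=t_i\log\int e^{xy/t_i}f_{i,b}(x)\dd x,\qquad\Lambda_i:=\Lambda_{i,1}.
\]

\begin{lemma}\label{lem:C1}
Fix $y$. On the set of positive $(\alpha,t)$ with $y\in\bigcap_j\alpha_jJ$, with the temperatures in any order, $\Lambda_i(y)$ is finite and continuously differentiable. Each $\partial\Lambda_i(y)/\partial\alpha_j$ is real-analytic in $t_i\in(0,\infty)$.
\end{lemma}

\begin{proof}
The set in question is open and convex. Put $W_{k,b}(x):=xy+t_k\log f_{k,b}(x)$. Then $W_{1,j}=xy-\alpha_j\ell$ and
\[
W_{k+1,b}(x)=t_k\log\int\exp\Bigl(\frac{W_{k,2b-1}(u)+W_{k,2b}(x-u)}{t_k}\Bigr)\dd u .
\]
In particular, $W_{k,b}$ does not depend on $t_k$. Since $y/\alpha_j\in J$, we have $W_{1,j}\le C-c|x|$ for some $c>0$. A bound of this form passes to every level, because $|u|+|x-u|\ge(|u|+|x|)/2$. So all the integrals converge. The set where $W_{k,b}>-\infty$ has positive measure and does not depend on the inputs.

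Both $W_{k+1,b}(x)$, where it is finite, and $\Lambda_i(y)$ have the form $\Phi(\omega,t)=t\log\int e^{\phi(u,\omega)/t}\dd u$. Assume inductively that $\phi$ is convex and differentiable in $\omega$. By H\"older's inequality, $\Phi$ is jointly convex. The difference quotients of the convex function $\omega\mapsto e^{\phi/t}$ are monotone and integrable, so we may differentiate under the integral. The integrals of $e^{\phi/t}$ and $(\partial_{\omega_j}\phi)e^{\phi/t}$ converge absolutely for every $t>0$, and hence are holomorphic in $1/t$ on the right half-plane. Thus $\partial_{\omega_j}\Phi$ is analytic in $t$, and all partial derivatives of $\Phi$ exist. A convex function with the latter property is continuously differentiable.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\xi\mapsto\omega(\xi)\in\Omega_i$ be a $C^1$ map on an open subset of $\R^m$, along which $t_i$ is constant. Suppose that, at some point, the functions $1,\partial_{\xi_1}\Lambda_i,\dots,\partial_{\xi_m}\Lambda_i$ of $y$ are linearly independent. Then every parameterization on the image of $\omega$ has at least $m$ coordinates.
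\end{lemma}

\begin{proof}
There are $y_0,\dots,y_m$ such that $\xi\mapsto(\Lambda_i(y_k)-\Lambda_i(y_0))_{k=1}^m$ has an invertible Jacobian at that point. This map is locally injective, and it depends only on $f_i$ up to a constant factor. Therefore $\pi\circ\omega$ is continuous and injective on an open subset of $\R^m$. The claim follows from invariance of domain.
\end{proof}

\section{Equal Couplings}\label{sec:equal}

Let $g_n$ be the $n$-fold convolution of $e^{-\ell}$. For $y\in J$, define
\[
F(y):=\int e^{xy-\ell(x)}\dd x,\qquad K:=\log F,\qquad u_n(y):=F(y)^{-n}\int e^{xy}g_n\log g_n\dd x .
\]

\begin{lemma}\label{lem:un}
We have $\Meq_i(\ell)\ge\dim\operatorname{span}\{1,u_1,u_2,u_4,\dots,u_{2^{i-1}}\}-1$.
\end{lemma}

\begin{proof}
Set $t_i=1$, and use the coordinates $\beta=\alpha_1/t_1$ and $\theta_1,\dots,\theta_{i-1}$ near $(1,\dots,1)$. When only $\theta_k$ varies, $f_i$ is the $2^{i-k-1}$-fold convolution of $(g_{2^k})^{\theta_k}$. Hence $\partial_{\theta_k}\Lambda_i=2^{i-k-1}u_{2^k}$ at $(1,\dots,1)$. Similarly, $\partial_\beta\Lambda_i=2^{i-1}u_1$. Choose a largest subset of these derivatives that is independent modulo constants. By Lemma \ref{lem:C1}, it remains independent at nearby points where every $\theta_k<1$. Apply Lemma \ref{lem:rank} at such a point.
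\end{proof}

The functions $u_n$ are, up to explicit terms, entropies of sums of independent variables. We will use Theorem \ref{thm:BCG} to show that their span is infinite-dimensional outside the Gaussian and gamma cases. This requires arithmetic information about the polynomials $c_m$.

\subsection{A Congruence for the Entropic Edgeworth Coefficients}

Let $A:=\Z[\tfrac12][a_3,a_4,\dots]$. The first correction term of the saddlepoint approximation is
\[
s:=\frac{\rho_4}{8}-\frac{5\rho_3^2}{24}=3a_4-\frac{15}{2}a_3^2 .
\]
Evaluating Hermite polynomials at zero gives $G(0)=1+s+(\text{terms of weight}>2)$. The next lemma is the formal version of the saddlepoint expansion \cite{daniels54}, with attention paid to denominators.

\begin{lemma}\label{lem:saddle}
We have $G=e^{-I}S$, where:
\begin{enumerate}
\item[(a)] $I=\sum_{j\ge3}I_jx^j$, each $I_j\in A$ has weight $j-2$, and $I_j+a_j$ involves only $a_3,\dots,a_{j-1}$;
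\item[(b)] the part of $S$ of weight $w$ lies in $A[x]$ and has degree at most $w$, and $S(0)=G(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa(z):=z^2/2+\sum_ja_jz^j$. Fourier inversion gives, in each weight,
\[
\varphi(x)G(x)=\frac1{2\pi\ii}\int_{\ii\R}e^{\kappa(z)-xz}\dd z .
\]
Let $\zeta=x+\cdots\in A[[x]]$ solve $\kappa'(\zeta)=x$, and define $I$ by $x^2/2+I=x\zeta-\kappa(\zeta)$. The coefficient $I_j$ has weight $j-2$, and the part of $I$ linear in the $a_j$ is $-\sum_ja_jx^j$. This gives (a). Next,
\[
\kappa(\zeta+u)-x(\zeta+u)=-x^2/2-I+\tfrac12u^2(1+\eta),
\]
where $\eta\in A[[x,u]]$ has no constant term and its terms of degree $w$ in $(x,u)$ have weight $w$. Since $2$ is invertible in $A$, the relation $v=u\sqrt{1+\eta}$ can be inverted over $A$. In $\partial_vu(x,v)$, degree and weight again agree.

Substitute $z=\zeta+u(x,v)$, which equals $x+v$ plus terms of positive weight. This is legitimate: if $\Psi$ is the integrand and $\varepsilon(z)$ has positive weight, then
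\[
\Psi(z+\varepsilon)(1+\varepsilon')-\Psi(z)=\sum_{k\ge1}\bigl(\varepsilon^k\Psi^{(k-1)}/k!\bigr)'
\]
integrates to zero in each weight. We obtain $G=e^{-I}S$ with $S(x)=\E[(\partial_vu)(x,\ii Z)]$, where $Z$ is standard normal. The moments of $\ii Z$ are integers, so (b) follows.
\end{proof}

For a prime $p$, let $\Z_{(p)}$ be the ring of rationals with denominator prime to $p$, and put $A_p:=\Z_{(p)}[a_3,a_4,\dots]$. Part (b) below is in the spirit of the von Staudt--Clausen theorem.

\begin{lemma}\label{lem:cong}
\begin{enumerate}
\item[(a)] There are $B_m\in\Z[\frac12][a_3,\dots,a_{m+1}]$ and $C_m\in\Q[a_3,\dots,a_{m+1}]$ with
\[
c_m=\frac{\rho_{m+2}^2}{2\,(m+2)!}+B_m\rho_{m+2}+C_m .
\]
\item[(b)] For every prime $p\ge5$,
\[
c_{p-2}-\frac{\rho_p^2}{2\,p!}\in\Z_{(p)}[\rho_3,\dots,\rho_p],\qquad c_p-\frac{s^p}{p}\in\Z_{(p)}[a_3,\dots,a_{p+2}].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
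(a) Since $\partial(\varphi G)/\partial a_j=(-\partial_x)^j(\varphi G)$, integration by parts gives
\[
\frac{\partial}{\partial\rho_j}\int\varphi G\log G\dd x=\frac1{j!}\int\varphi G\,\partial_x^j(-I+\log S)\dd x .
\]
By Lemma \ref{lem:saddle}, the lowest part of the right side is $-I_j$, of weight $j-2$. The polynomial $\partial c_m/\partial\rho_j$ has weight $2m-j+2$. It therefore vanishes for $j>m+2$ and equals $-I_j$ for $j=m+2$. Integrating in $\rho_{m+2}$ proves (a).

(b) By the moment-cumulant formula, $\int x^k\varphi G\dd x$ is the sum of $\prod_{B}\rho_{|B|}$ over the partitions of $\{1,\dots,k\}$ into blocks $B$ of size at least two, with $\rho_2:=1$. So it lies in $A_p$. Suppose $k\ge p$, and let the cyclic group of order $p$ act by rotating $1,\dots,p$. In a fixed partition, these $p$ points are either singletons, which is excluded, or lie in one block. Since $\rho_j=j!\,a_j\in pA_p$ for $j\ge p$, we get
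\begin{equation}\label{eq:mom}
\int x^k\varphi G\dd x\in pA_p\qquad(k\ge p).
\end{equation}

Now discard all terms of weight greater than $2p$. Then $\log S=\sum_{k\le2p}(-1)^{k-1}(S-1)^k/k$. Hence $p\log G$ lies in $A_p[x]$, and
\[
p\log G\equiv(S-1)^p-\tfrac12(S-1)^{2p}\pmod p .
\]
Taking $p$-th powers is additive modulo $p$, and $S(0)-1$ equals $s$ plus terms of higher weight. So the right side is congruent to $s^p$ plus a multiple of $x^p$. Integrate against $\varphi G$ and use \eqref{eq:mom}. This gives $c_m\in A_p$ for $m<p$, and $c_p-s^p/p\in A_p$.

By (a), $c_p$ involves only $a_3,\dots,a_{p+2}$. Also, $B_{p-2}$ and $C_{p-2}=c_{p-2}|_{a_p=0}$ lie in $\Z_{(p)}[a_3,\dots,a_{p-1}]=\Z_{(p)}[\rho_3,\dots,\rho_{p-1}]$. Both claims follow.
\end{proof}

\subsection{Flows of Bounded Dimension}

The standardized cumulants of the density $e^{xy-\ell(x)-K(y)}$ are $\rho_j(y)=K^{(j)}(y)/K''(y)^{j/2}$. The operator $(K'')^{-1/2}\,\mathrm d/\mathrm dy$ acts on them as the derivation
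\[
\DD\rho_j:=\rho_{j+1}-\tfrac j2\rho_3\rho_j ,
\]
which raises weight by one. We first show that the entropy expansion cannot terminate along a non-Gaussian family, even a formal complex one.

\begin{lemma}\label{lem:term}
Let $r\ge1$, and let $z=(z_3,z_4,\dots)$ be a complex sequence with $(\DD^kc_m)(z)=0$ for all $k\ge0$ and $m>r$. Then $z=0$.
\end{lemma}

\begin{proof}
The map $P\mapsto\sum_k(\DD^kP)(z)\tau^k/k!$ is a ring homomorphism into $\C[[\tau]]$ that carries $\DD$ to $\mathrm d/\mathrm d\tau$. In this proof we identify $\rho_j$, $a_j$, $s$, and $c_m$ with their images. Thus $c_m=0$ for $m>r$, and we must show that every $\rho_j$ vanishes.

Suppose first that $s\neq0$. By Lemma \ref{lem:cong}(a), the series $\rho_j$ satisfy a nontrivial polynomial relation $P(\rho_3,\dots,\rho_k)=0$ over $\Z$. Choose it with $k$ minimal, and then with minimal degree in $\rho_k$. The series $\Sigma:=\partial P/\partial\rho_k$ is then nonzero. Applying $\DD$ to the relation gives $\Sigma\rho_{k+1}\in\Z[\frac12][\rho_3,\dots,\rho_k]$. Consequently, the ring
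\[
R:=\Z[\tfrac16][\rho_3,\dots,\rho_k,\Sigma^{-1},s^{-1}]\subset\C((\tau))
\]
is stable under $\DD$ and contains every $\rho_j$.

This ring is a finitely generated domain of characteristic zero. By generic smoothness, we may invert one more element and assume that it is smooth over $\Z$. It remains stable under $\DD$. Then $R/pR$ is reduced, and it is nonzero for all but finitely many primes. Fix such a prime $p\ge5$, and put $R':=R\otimes\Z_{(p)}$, so that $R'/pR'=R/pR$.

Since $c_{p-2}=0$ when $p>r+2$, which we may assume, Lemma \ref{lem:cong}(b) gives $\rho_p^2\in pR'$. By reducedness, $\rho_p\in pR'$. Applying $\DD$ twice shows that $\rho_{p+1},\rho_{p+2}\in pR'$. Hence $a_3,\dots,a_{p+2}\in R'$. Now $c_p=0$ and Lemma \ref{lem:cong}(b) give $s^p\in pR'$. This is impossible, because $s$ is a unit.

Therefore $s=0$, that is, $\rho_4=\frac53\rho_3^2$ and $\DD\rho_3=\frac16\rho_3^2$. By induction, $\rho_j=(2j-3)!!\,(\rho_3/3)^{j-2}$. The numbers $(2j-3)!!$ are the cumulants of the inverse Gaussian law with cumulant function $1-\sqrt{1-2y}$. By homogeneity, $c_m=(\rho_3/3)^{2m}\gamma_m$, where $\gamma_m$ is the value of $c_m$ for that law. It remains to show that $\gamma_m\ne0$.

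The mean $\bar X$ of $n$ such variables has variance $1/n$ and density $\sqrt{n/(2\pi x^3)}\,e^{-n(x-1)^2/(2x)}$. Differentiating the normalization in $n$ gives $\E[n(\bar X-1)^2/\bar X]=1$, so $\Delta_n=-\frac32\E\log\bar X$. The substitution $w=\sqrt x-1/\sqrt x$ yields
\[
\Delta_n=\frac32\,\E\left[\frac{W\operatorname{arsinh}(W/2)}{\sqrt{1+W^2/4}}\right],\qquad W\sim\mathcal N(0,1/n).
\]
As series in $w^2$, both $w\operatorname{arsinh}(w/2)$ and $(1+w^2/4)^{-1/2}$ have strictly alternating coefficients. The coefficient of $w^{2m}$ in their product is therefore nonzero for every $m\ge1$, and $\gamma_m$ is $\frac32(2m-1)!!$ times this coefficient. Thus $\rho_3=0$, and every $\rho_j$ vanishes.
\end{proof}

A rescaling at infinity turns linear relations into termination.

\begin{lemma}\label{lem:const}
If the functions $y\mapsto c_m(\rho(y))$, $m\ge1$, span a finite-dimensional space, then $\rho_3(y)$ is constant on $J$.
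\end{lemma}

\begin{proof}
There are $r\ge1$ and constants $b_{ml}$ such that $P_m:=c_m-\sum_{l\le r}b_{ml}c_l$ vanishes at $\rho(y)$ for all $y\in J$ and $m>r$. The same is then true of every $\DD^kP_m$. By Lemma \ref{lem:cong}(a), the equation $P_m=0$ is, up to a constant factor, a monic quadratic equation for $\rho_{m+2}$ over the earlier variables. So the $\C$-algebra generated by all the analytic functions $\rho_j(\cdot)$ is integral over the domain $R_0:=\C[\rho_3(\cdot),\dots,\rho_{r+2}(\cdot)]$.

Suppose that $\rho_3$ is not constant. The complex affine variety of $R_0$ then has positive dimension, so it is unbounded. By integrality, each of its points extends to a homomorphism from the whole algebra to $\C$. We obtain common zeros $z^{(\nu)}$ of all the $\DD^kP_m$ with
\[
M_\nu:=\max_{3\le j\le r+2}|z^{(\nu)}_j|^{1/(j-2)}\to\infty .
\]
By homogeneity, the rescaled points $(z_j^{(\nu)}/M_\nu^{j-2})_j$ satisfy
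\[
\DD^kc_m=\sum_{l\le r}b_{ml}M_\nu^{2(l-m)}\,\DD^kc_l\qquad(k\ge0,\ m>r).
\]
Their first $r$ coordinates have maximum modulus $1$. The monic equations with $k=0$ show inductively that each further coordinate stays bounded. A diagonal subsequence therefore converges to a nonzero common zero of all $\DD^kc_m$ with $m>r$. This contradicts Lemma \ref{lem:term}.
\end{proof}

We can now classify the flows of bounded dimension.

\begin{theorem}\label{thm:equal}
Let $\ell$ be admissible. Suppose that, almost everywhere, either $\ell(x)=ax^2+bx+c$ with $a>0$, or
\[
\ell(x)=-a\log|x-x_0|+bx+c\qquad(a\ge0)
\]
on one side of $x_0$ and $\ell=\infty$ on the other. Then $\Meq_i(\ell)\le2$ for every $i$. In all other cases, $\Meq_i(\ell)\to\infty$ as $i\to\infty$.
\end{theorem}

\begin{proof}
In the first case, $f_i$ is a Gaussian function with a fixed center. In the second case, a translation and reflection give $f_i(x)\propto x^{w_i}e^{-b\alpha_1x/t_i}$ on $x>0$, where $w_1=a\alpha_1/t_1$ and $w_{i+1}=\theta_i(2w_i+1)$. Two parameters suffice in both cases.

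Conversely, suppose that $\Meq_i$ does not tend to infinity. By Lemma \ref{lem:un}, the functions $u_{2^k}$, $k\ge0$, span a finite-dimensional space. The density $e^{xy-\ell(x)-K(y)}$ is bounded and has exponential tails. Its $n$-fold convolution is $g_n(x)e^{xy-nK(y)}$, so
\[
\Delta_n(y)=\tfrac12\log\bigl(2\pi enK''(y)\bigr)+u_n(y)-n\bigl(K(y)-yK'(y)\bigr).
\]
Thus all the functions $\Delta_{2^k}$ lie in one finite-dimensional space $U$, which is closed under pointwise limits. By Theorem \ref{thm:BCG},
\[
c_m(\rho(y))=\lim_{n=2^k\to\infty}n^m\Bigl(\Delta_n(y)-\sum_{l<m}c_l(\rho(y))n^{-l}\Bigr).
\]
By induction, every $c_m(\rho(\cdot))$ lies in $U$. Lemma \ref{lem:const} shows that $((K'')^{-1/2})'=-\rho_3/2$ is constant. Hence either $K$ is quadratic or $F(y)=Ce^{x_0y}|y-b|^{-(a+1)}$ with $a>-1$. Uniqueness of the Laplace transform gives the two stated forms. Admissibility makes $\ell$ locally bounded below, so $a\ge0$.
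\end{proof}

\subsection{Exponential and Polynomial Loss Functions}

For two natural classes, the trivial upper bound is attained at every level.

\begin{theorem}\label{thm:exact}
Let $\ell(x)=ae^{bx}+c$ with $a>0$ and $b\ne0$, or let $\ell$ be a polynomial of even degree $q\ge4$ with positive leading coefficient. Then $\Meq_i(\ell)=i$ for every $i$.
\end{theorem}

\begin{proof}
By \eqref{eq:trivial} and Lemma \ref{lem:un}, it suffices to show that $1,u_1,u_2,u_3,\dots$ are linearly independent.

\emph{Exponential losses.} An affine change of variable and a shift of $\ell$ reduce to $\ell(x)=e^{-x}$. Write $z=-y>0$, so that $F=\Gamma(z)$ and $u_1=-z$. Let $n\ge2$. By Laplace inversion,
\[
g_n(x)=\frac1{2\pi\ii}\int_{\operatorname{Re}z=1}\Gamma(z)^ne^{zx}\dd z .
\]
Moving the contour shows that $g_n$ decays faster than every exponential at $-\infty$, and that $g_n=P_n+O(e^{-x/2})$ at $+\infty$. Here $P_n$ is a real polynomial with leading term $x^{n-1}/(n-1)!$. Choose $x_1$ larger than the moduli of its roots $\zeta$. Then $\Gamma^nu_n$ differs from $\int_{x_1}^\infty e^{-zx}P_n\log P_n\dd x$ by a function holomorphic on $\operatorname{Re}z>-1/3$.

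Put $Q_n(x,z):=\sum_kP_n^{(k)}(x)z^{-k-1}$, so that $\partial_x(Q_ne^{-zx})=-P_ne^{-zx}$. Integration by parts shows that, up to a function meromorphic on $\C$, the last integral equals
\[
\sum_\zeta Q_n(\zeta,z)e^{-\zeta z}\int_{x_1}^\infty\frac{e^{-z(x-\zeta)}}{x-\zeta}\dd x ,
\]
where roots are counted with multiplicity. Each integral here has $z$-derivative $-e^{-z(x_1-\zeta)}/z$, so it equals $-\log z$ plus an entire function. Hence
\[
u_n=(\text{meromorphic on }\operatorname{Re}z>-1/3)-\Gamma(z+1)^{-n}\,\Pi_n(z)\log z ,
\]
where $\Pi_n(z):=z^n\sum_\zeta Q_n(\zeta,z)e^{-\zeta z}$ is an exponential polynomial with $\Pi_n(0)=n-1\neq0$.

Since $\log z$ is not meromorphic at zero, a relation $b_0+\sum_nb_nu_n=0$ forces $\sum_{n\ge2}b_n\Gamma(z+1)^{-n}\Pi_n(z)=0$. If $n\ge2$ were the least index with $b_n\ne0$, then $\Pi_n$ would decay faster than every exponential at $+\infty$, which is impossible. Finally, $1$ and $u_1$ are independent.

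\emph{Polynomial losses.} Suppose that $u_n=b_0+\sum_{k<n}b_ku_k$. Multiply by $F^n$ and invert the Laplace transform. For $n=1$, this makes $\ell$ constant. For $n\ge2$, it gives $g_n\log g_n=g_1*w$ with $w\in L^1$. By Young's inequality, $|g_1(x+\ii\tau)|\le\exp(C(1+|\tau|^q))$. So $g_n$ and $g_n\log g_n$ extend to entire functions of finite order. Their quotient is meromorphic and has derivative $g_n'/g_n$. A derivative has no residues, so $g_n$ has no zeros. Thus $g_n=e^{-P}$ for a real polynomial $P$, and
\[
\log\int e^{xy-P(x)}\dd x=nK(y).
\]
As $y\to+\infty$, Laplace's method writes $K(y)$ as a finite sum of positive powers of $y$, led by $y^{q/(q-1)}$, plus $-\frac{q-2}{2(q-1)}\log y+O(1)$. The left side has the same form with $\deg P$ in place of $q$. The leading powers give $\deg P=q$. The logarithmic terms then give $n=1$, a contradiction.
\end{proof}

\section{Arbitrary Couplings}\label{sec:arb}

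\begin{definition}
An admissible $\ell$ is \emph{regular} if it is not constant on $\{\ell<\infty\}$ and one of the following holds:
\begin{enumerate}
\item[(i)] $\ell$ is convex and lower semicontinuous;
\item[(ii)] $\ell$ is continuous as a map into $(-\infty,\infty]$, and $\ell(x)/x$ has limits in $[-\infty,\infty]$ as $x\to\pm\infty$.
\end{enumerate}
\end{definition}

In both cases the slopes $y_\pm:=\lim_{x\to\pm\infty}\ell(x)/x$ exist, and $J=(y_-,y_+)$. For $y\in J$, the supremum defining $\ell^*(y)$ is attained and equals the essential supremum. Define
\[
K(\beta,y):=\log\int e^{xy-\beta\ell(x)}\dd x
\]
on the open convex cone $\mathcal C:=\{(\beta,y):\beta>0,\ y\in\beta J\}$.

\subsection{Cumulant Functions of Finite Rank}

In the next three lemmas, $\ell$ is regular and $K$ has rank at most $r<\infty$ on some open rectangle in $\mathcal C$.

\begin{lemma}\label{lem:cone}
The interval $J$ is $\R$, $(0,\infty)$, or $(-\infty,0)$. Both $K$ and $\beta\ell^*(y/\beta)$ have rank at most $r$ on $(0,\infty)\times J$. On each half-line contained in $J$ with endpoint $0$, the function $u\mapsto\ell^*(\pm e^u)$ is an exponential polynomial.
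\end{lemma}

\begin{proof}
The tuples $(\beta_0,\dots,\beta_r,y_0,\dots,y_r)$ with every $(\beta_k,y_l)\in\mathcal C$ form an open convex set, on which $\det(K(\beta_k,y_l))$ is analytic. So $K$ has rank at most $r$ on every product set in $\mathcal C$.

Suppose that $y_+$ is finite and nonzero. For $r+1$ distinct numbers $\beta_k$ close to $1$, there is a nontrivial relation $\sum_kb_kK(\beta_k,\cdot)=0$. Among its nonzero terms, take the one with the smallest $\beta_ky_+$. The relation continues that term analytically across $\beta_ky_+$. The integral diverges beyond this point, so this contradicts Landau's theorem. The same argument applies to $y_-$.

Finally, $K(R\beta,Ry)/R\to\beta\ell^*(y/\beta)$ as $R\to\infty$, because $L^R$ norms converge to the essential supremum. The limit has rank at most $r$, and Lemma \ref{lem:LC} applies.
\end{proof}

\begin{lemma}\label{lem:line}
If $J=\R$, then $\ell$ is a quadratic polynomial.
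\end{lemma}

\begin{proof}
Let $\mu_\beta$ be the probability measure with density proportional to $e^{-\beta\ell}$, and let $\hat\mu_\beta$ be its Laplace transform. By Lemma \ref{lem:cone}, $\ell^*$ has polynomial growth. Since $xy-\beta\ell(x)\le\beta\ell^*((y\pm1)/\beta)\mp x$, each $\hat\mu_\beta$ is entire of finite order.

Write $K(\beta,\cdot)=\sum_kb_k(\beta)K(\beta_k,\cdot)$ with continuous coefficients $b_k$. Differentiate in $y$, continue to $\C$, and take residues. The multiplicity of any given point as a zero of $\hat\mu_\beta$ is then continuous in $\beta$, and hence constant.

Normalize $\min\ell=0$. The set $\{\ell\le1\}$ is compact and has measure $c>0$, so $\mu_\beta$ has density at most $c^{-1}e^{-\beta(\ell-1)}$. Along a sequence $\beta\to\infty$, the measures $\mu_\beta$ therefore converge to a compactly supported $\mu_\infty$, and their transforms converge locally uniformly on $\C$. By Hurwitz's theorem, $\hat\mu_\infty$ has the same zeros as every $\hat\mu_\beta$, with multiplicities. Hadamard's theorem gives $\hat\mu_\beta=\hat\mu_\infty e^{P_\beta}$ for a real polynomial $P_\beta$.

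Since $\hat\mu_\infty$ has exponential type, Marcinkiewicz's theorem gives $\deg P_\beta\le2$. The quadratic coefficient is nonnegative, because $\log\hat\mu_\beta$ is convex on $\R$. So $\mu_\beta$ is the convolution of $\mu_\infty$ with a possibly degenerate normal law.

If one of these normal laws is degenerate, then the common support of the $\mu_\beta$ is bounded, and all of them are degenerate. The $\mu_\beta$ are then translates with the same bounded support, so they coincide. This makes $\ell$ constant on its domain, which is excluded.

Hence every $e^{-\beta\ell}$ extends to an entire function of order at most $2$. Since $e^{-\ell}=(e^{-\ell/m})^m$ for every positive integer $m$, the extension of $e^{-\ell}$ has no zeros. So $\ell$ is quadratic.
\end{proof}

\begin{lemma}\label{lem:half}
If $J=(0,\infty)$, then, up to a translation and an additive constant, either $\ell(x)=ce^{x/c}$, or $\ell(x)=-c\log(-x)$ for $x<0$ and $\ell=\infty$ elsewhere. Here $c>0$.
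\end{lemma}

\begin{proof}
Write $h:=\ell^*$, which is analytic on $J$ by Lemma \ref{lem:cone}. Every maximizer of $xy-\ell(x)$ is a subgradient of $h$ at $y$. So $h'(y)$ is the unique maximizer, and
\begin{equation}\label{eq:leg}
\ell(h'(y))=yh'(y)-h(y).
\end{equation}

Suppose that $h'$ is a constant $x_0$. Then $\ell(x_0)<\infty$, and $\ell(x)\ge\ell(x_0)+y(x-x_0)$ for all $y>0$. Thus $\ell=\infty$ to the right of $x_0$, so $\ell$ is discontinuous and must be convex. As $\ell\ge\ell(x_0)$ and $y_-=0$, it is constant on $(-\infty,x_0]$, which is excluded.

Therefore $h''>0$ on some interval. There, \eqref{eq:leg} shows that $\ell$ is analytic near $h'(y)$, with second derivative $1/h''(y)$. For $y/\beta$ in that interval, Laplace's method gives, as $R\to\infty$,
\begin{equation}\label{eq:lap}
K(R\beta,Ry)=R\beta\,h(y/\beta)+\frac12\log\frac{2\pi h''(y/\beta)}{R\beta}+o(1).
\end{equation}
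So $\log h''(y/\beta)$ has rank at most $2r+1$ on a small rectangle. By the local form of Lemma \ref{lem:LC}, $h''(e^u)=e^{E(u)}$ on an interval, where $E$ is an exponential polynomial. The left side is also an exponential polynomial, and the identity extends to $\C$. Hence $\operatorname{Re}E(u)\le C(1+|u|)$, so $E$ is affine. We conclude that
\[
h''(y)=cy^{\delta-2}\qquad(y>0)
\]
for some $c>0$ and $\delta\in\R$.

Translating $\ell$ and adding a constant preserve finite rank and let us choose the affine part of $h$. For $\delta=0$ take $h=-c\log y$, and for $\delta=1$ take $h=c(y\log y-y)$. Then \eqref{eq:leg} and the bound $\ell(x)\ge\sup_y(xy-h(y))$ give the two losses in the statement.

It remains to exclude $h=cy^\delta/(\delta(\delta-1))$ with $\delta\ne0,1$. Put $\gamma:=\delta/(\delta-1)$, so that $\gamma\neq0,1$.
\begin{itemize}
\item If $\delta<1$, then $\gamma<1$. We have $\ell(x)=c'|x|^\gamma$ for $x<0$ and $\ell=\infty$ for $x>0$, where $c'$ has the sign of $\delta$.
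\item If $\delta>1$, then $\gamma>1$ and $\ell(x)=c'x^\gamma$ for $x>0$, with $c'>0$. For $x<0$ we have $\ell\ge0$, and $\ell(x)=o(|x|)$ as $x\to-\infty$. By dominated convergence, $K(\beta R^{-\gamma},y/R)-\log R$ tends, as $R\to\infty$, to the cumulant function of the loss $c'\max(x,0)^\gamma$. That function therefore has finite rank, and we replace $\ell$ by this loss.
\end{itemize}
In both cases $\ell$ is now positively homogeneous of degree $\gamma$ away from zero. Thus
\[
K(\beta,y)=-\log y+\Phi\Bigl(\frac{\log\beta-\gamma\log y}{1-\gamma}\Bigr),\qquad\Phi(u):=\log\int\exp\bigl(v-e^{(1-\gamma)u}\ell(v)\bigr)\dd v .
\]
By Lemma \ref{lem:LC}, $\Phi$ is an exponential polynomial. As $u\to-\infty$, dominated convergence gives $\Phi(u)\to\log\int_{-\infty}^0e^v\dd v=0$ in both cases. As $u\to+\infty$, equation \eqref{eq:lap} gives
\[
\Phi(u)=u+K(e^u,e^u)=h(1)e^u+u/2+O(1).
\]
So $\Phi(u)-h(1)e^u$ is a nonzero exponential polynomial that tends to zero at $-\infty$. All its exponents must have positive real part. But it grows only linearly at $+\infty$, a contradiction.
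\end{proof}

\subsection{The Trichotomy}

The passage from infinite linear rank to the absence of any reduction follows the idea of the Darmois--Koopman--Pitman theorem on sufficient statistics; see \cite{BNP}. Lemma \ref{lem:C1} lets us carry it through the nonlinear steps of \eqref{eq:rec}.

\begin{theorem}\label{thm:tri}
Let $\ell$ be regular, and let $i\ge1$. Below, $a>0$ and $b\neq0$.
\begin{enumerate}
\item[(a)] If $\ell(x)=a(x-x_0)^2+c$, or if $\ell(x)=-a\log|x-x_0|+c$ on one side of $x_0$ and $\ell=\infty$ elsewhere, then $\M_i(\ell)=1$.
\item[(b)] If $\ell(x)=ae^{bx}+c$, then $\M_i(\ell)=i$.
\item[(c)] In every other case, $2^{i-1}\le\M_i(\ell)\le2^{i-1}+i-1$. Moreover, for Lebesgue-almost every fixed $t_1<\dots<t_i$, the least number of parameters on the inputs with these temperatures is exactly $2^{i-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For the quadratic loss, $f_i$ is Gaussian with center $2^{i-1}x_0$ and variance $\frac{t_i}{2a}\sum_j\alpha_j^{-1}$. For the logarithmic loss, a translation and reflection give $f_{i,b}(x)\propto x^{w_{i,b}}$ on $x>0$, where
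\begin{equation}\label{eq:logflow}
w_{1,j}=a\alpha_j/t_1,\qquad w_{i+1,b}=\theta_i\,(w_{i,2b-1}+w_{i,2b}+1).
\end{equation}
One parameter suffices in each case. One is also necessary, since $f_i$ varies with $t_i$.

(b) We may take $\ell(x)=e^{-x}$. Then $f_{1,j}$ is the translate of $e^{-\ell}$ by $\log(\alpha_j/t_1)$. Translations add under convolution and commute with powers. So $f_i$ is determined by $\sum_j\log(\alpha_j/t_1)$ and $\theta_1,\dots,\theta_{i-1}$. This gives $\M_i\le i$, and Theorem \ref{thm:exact} gives equality.

(c) Fix an open rectangle $B\times Y\subset\mathcal C$. By Lemmas \ref{lem:cone}--\ref{lem:half}, applied after a reflection if necessary, $K$ has infinite rank on it. So does $\partial_\beta K$, since integration in $\beta$ raises the rank by at most one. We can therefore choose an infinite sequence $\alpha_1,\alpha_2,\dots\in B$ such that $1,\partial_\beta K(\alpha_1,\cdot),\partial_\beta K(\alpha_2,\cdot),\dots$ are linearly independent on $Y\cap\Q$.

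Run \eqref{eq:rec} on this sequence with $t_1=1$. Let $v_{i,j}:=\partial\Lambda_{i,b}/\partial\alpha_j$, where $b$ is the level-$i$ block containing $j$. Call $(t_2,\dots,t_i)\in(0,\infty)^{i-1}$ \emph{good} if $1,v_{i,1},v_{i,2},\dots$ are linearly independent on $Y\cap\Q$. The good set is Borel by Lemma \ref{lem:C1}. We claim that it has full measure. The case $i=1$ holds by the choice of the $\alpha_j$.

Let $(t_2,\dots,t_i)$ be good. At $t_{i+1}=t_i$ we have $\Lambda_{i+1,b}=\Lambda_{i,2b-1}+\Lambda_{i,2b}$, and so $v_{i+1,j}=v_{i,j}$. For each $m$, some determinant of values of $1,v_{i+1,1},\dots,v_{i+1,m}$ is therefore nonzero at $t_{i+1}=t_i$. By Lemma \ref{lem:C1}, this determinant is analytic in $t_{i+1}$. Hence all but countably many $t_{i+1}$ give a good vector, and Fubini's theorem proves the claim.

For every good increasing vector of temperatures, Lemma \ref{lem:rank} with $\xi=(\alpha_1,\dots,\alpha_{2^{i-1}})$ shows that $2^{i-1}$ parameters are necessary. Scaling $\alpha$ and $t$ by a common factor leaves $f_i$ unchanged, which removes the condition $t_1=1$. For fixed temperatures, the couplings themselves form a parameterization. The remaining upper bound is \eqref{eq:trivial}.
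\end{proof}

\begin{remark}
Case (c) includes $|x|$, $x^4-x^2$, and the Huber, hinge, and logistic losses. It also includes $x-\log x$ on $(0,\infty)$. For this loss, two parameters suffice with equal couplings, while at least $2^{i-1}$ are needed with arbitrary couplings.
\end{remark}

\begin{remark}
The Gaussian and logarithmic closure properties in (a) are those used in \cite{AA,A25}. Equation \eqref{eq:logflow} differs from the recursion printed in \cite[Theorem 13]{A25}, because taking a power multiplies the exponent in the density, and not the Dirichlet parameter. The invariance asserted there is unaffected.
\end{remark}

\section{Conclusion}\label{sec:conc}

For pair sums of real variables, the Gaussian and gamma cases are the only admissible losses with a parameter flow of bounded dimension, even when all couplings are equal. For regular losses with arbitrary couplings, the dimension at level $i$ is $1$, $i$, or asymptotic to $2^{i-1}$, and the exponential loss alone occupies the middle case.

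Theorem \ref{thm:equal} gives no rate of divergence. We proved $\Meq_i=i$ only for the losses of Theorem \ref{thm:exact}, and we do not know whether it holds for every other admissible loss outside the Gaussian and gamma cases. Our bounds concern exact descriptions, so they do not rule out accurate approximate flows of low dimension. Vector-valued sites, other coarse-grainings, and the relative entropy procedure of \cite[Section 6]{A25} remain to be classified.

\end{document}
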